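# Koopman Spectral Rigidity of Generic Mutual Interactions in Oscillator Networks with Incommensurate Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Operator-theoretic methods estimate the interactions of coupled oscillators from the eigenvalues and eigenfunctions of the Koopman operator. Without noise, the eigenvalues of a synchronizing network see only its linearization. We prove that with noise, the eigenvalues alone generically determine the whole nonlinear phase model. We consider $N\ge3$ forward-rotating phase oscillators on a connected graph, coupled in both directions along each edge and driven by independent noises whose inverse intensities are rationally independent. For almost every choice of smooth or analytic coupling functions, any smooth forward-rotating pairwise network whose Koopman generator has the same spectrum is the same network, up to relabeling and phase shifts. The competing network may have any size and any graph. For two oscillators, time reversal is the only further ambiguity. The proof reduces the question to inverse multiparameter eigenvalue problems for Hill's equation. The result concerns uniqueness and gives no error rate.

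## 1 Introduction

Phase coupling functions describe how weakly interacting oscillators advance or delay one another, and recovering them from data is a basic problem in the study of synchronization. Most methods reconstruct the phase of every oscillator and fit a vector field to these phases (Pikovsky, 2018; Dönmez and Rink, 2026). They need to know the number of oscillators and to observe each one.

Hashimoto, Ikeda, Nakao and Kawahara (2022) proposed to use the Koopman operator instead. They combine the eigenfunctions belonging to the harmonics of the common frequency in a generalized multiparameter eigenvalue problem, and they bound the sensitivity of one gradient step. Their work raises the question of how much of the interaction the Koopman spectrum contains. The eigenvalues are of particular interest because, unlike the eigenfunctions, they do not depend on the coordinates in which the system is observed.

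For deterministic synchronizing dynamics, they contain little. The eigenvalues for analytic observables are generated by the frequency and the exponents of the linearization (Mezić, 2020). Accordingly, the spectral identification method of Mauroy and Hendrickx (2017) recovers the Laplacian eigenvalues of a network, but not its graph. For noisy oscillators, the leading Koopman eigenvalues have been used to detect synchronization (Kreider et al., 2025). A different spectral object, the stationary density, determines the drift under a convexity condition, but for graphs without mutual interactions (Schwank and Drton, 2026).

In this paper, we show that the full spectrum of a noisy network generically determines every interaction. Table 1 compares the conclusions. Our main contributions are the following.

- For every forward-rotating network with incommensurate noise, the spectrum determines the number of oscillators, their frequencies and their noise intensities. Among symmetrically coupled networks it also determines the graph (Theorem 1 and Corollary 2).
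- If in addition the graph is connected, $N\ge3$, and the couplings are generic in both directions, the spectrum determines the graph and all phase coupling functions, up to relabeling and phase shifts (Theorem 3).
- Under explicit generic conditions, the heat invariants of the Hill operators $-\partial^2+V-\mu w$, $\mu\in\mathbb R$, determine both $V$ and $w$ up to a common translation and reflection (Theorem 11).

**Table 1.** What Koopman spectral data yield.

| Approach | Data | Conclusion |
|---|---|---|
| Mauroy and Hendrickx | Eigenvalues, no noise | Laplacian eigenvalues |
| Hashimoto et al. | Estimated operators and eigenfunctions | A fitted model with $M$ harmonics |
| Theorem 3 | Eigenvalues, incommensurate noise | The whole model, generically |

The closest earlier methods come from inverse spectral theory. The use of wave invariants on a torus, and their reduction to Hill operators in lattice directions, is due to Eskin, Ralston and Trubowitz (1984). Eskin (1989) added vector potentials in dimension two and proved rigidity of isospectral deformations for generic even analytic potentials. Here the operator is not self-adjoint, the dimension is arbitrary, and uniqueness is global among smooth networks.

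## 2 Preliminaries

### 2.1 Phase model of noisy interacting oscillators

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. We write $\langle\cdot\rangle$ for the mean over a torus and $\hat f$ for Fourier coefficients. A *network* $\mathcal N$ is a system

$$
d\theta_i=b_i(\theta)\,dt+\sqrt{2D_i}\,dB_i,\qquad b_i(\theta)=\omega_i+\sum_{k\ne i}\Gamma_{ik}(\theta_i-\theta_k),\qquad i=1,\dots,N. \tag{1}
$$

The $B_i$ are independent Brownian motions, $D_i>0$, and the real functions $\Gamma_{ik}\in C^\infty(\mathbb T)$ have mean zero. We always assume *forward rotation*, meaning $b_i>0$ everywhere. This holds in the usual regime of phase reduction, where the coupling is weaker than the frequency. The coupling may be arbitrarily strong compared with the noise, so sharply synchronized networks are included.

Two networks are *equivalent* if they differ by a relabeling and by shifts $\theta_i\mapsto\theta_i+c_i$. The noise is *incommensurate* if $1/D_1,\dots,1/D_N$ are linearly independent over $\mathbb Q$, which holds for almost every $D$.

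### 2.2 Koopman operator

The Koopman operator $K^tf(\theta)=\mathbb E_\theta f(\theta(t))$ on $L^2(\mathbb T^N)$ has generator $L=\sum_i(D_i\partial_i^2+b_i\partial_i)$. The *spectrum* of $\mathcal N$ is the list of eigenvalues of $L$ with algebraic multiplicities. The eigenvalues carry no labels.

For a vector field $A$ and a function $Q$, put $L[A,Q]=\sum_iD_i(\partial_i+A_i)^2-Q$. Then $L=L[A,Q]$ with

$$
A_i=\frac{b_i}{2D_i},\qquad Q=\sum_i\Big(\frac{b_i^2}{4D_i}+\frac{\partial_ib_i}{2}\Big).
$$

We also set

$$
a_i=\frac{\omega_i}{2D_i}>0,\qquad W_{ik}(\psi)=\frac{\Gamma_{ik}(\psi)}{2D_i}+\frac{\Gamma_{ki}(-\psi)}{2D_k},\qquad g_{ik}(\psi)=\Gamma_{ik}(\psi)-\Gamma_{ki}(-\psi).
$$

The linear map $(\Gamma_{ik},\Gamma_{ki})\mapsto(W_{ik},g_{ik})$ is invertible. When these are regarded as functions on $\mathbb T^N$, their argument is $\theta_i-\theta_k$.

Let $\rho$ be the stationary density. The *time reversal* of $\mathcal N$ is the diffusion with drift $(b_i-2D_i\partial_i\log\rho)(-\theta)$. Its generator is the reflection of $\rho^{-1}L^*\rho$, so it has the same spectrum. For $N=2$, its drift is again of the form (1).

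## 3 Determination of phase models from the spectrum

Tildes refer to a second network. All proofs are given in Appendix B.

### 3.1 Determination of the oscillators

The first result needs no genericity of the coupling functions.

**Theorem 1.** *Let $\mathcal N$ have incommensurate noise, and let $\tilde{\mathcal N}$ be any network with the same spectrum. Then $\tilde N=N$. After relabeling, $\tilde D_i=D_i$ and $\tilde\omega_i=\omega_i$, and $\tilde W_{ik}$ has the same distribution of values as $W_{ik}$ for all $i\neq k$.*

**Corollary 2.** *If in addition both networks are symmetric ($\Gamma_{ik}=\Gamma_{ki}$), they have the same graph. If moreover all their coupling functions are nonnegative multiples of one fixed function, as in the weighted Kuramoto model, they have the same weights.*

### 3.2 Determination of the phase coupling functions

Fix an undirected graph $G$ on $\{1,\dots,N\}$. Let $\mathcal G$ be the space of families $\Gamma=(\Gamma_{ik})$ of smooth mean-zero functions with $\Gamma_{ik}=0$ unless $\{i,k\}$ is an edge. Each edge thus carries two functions.

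A probability law on $\mathcal G$ is *nondegenerate* if, for every $M$, the real Fourier coefficients of order at most $M$ have a joint density conditionally on the remaining ones. For example, one may take independent Gaussian or uniform coefficients with positive, rapidly decreasing variances, and condition on forward rotation. Exponentially decreasing variances give analytic coupling functions.

**Theorem 3.** *Fix a connected graph $G$ with $N\ge2$ vertices, frequencies $\omega_i$, and incommensurate noise intensities $D_i$. Draw $\Gamma$ from a nondegenerate law concentrated on forward-rotating networks. Almost surely, the resulting network $\mathcal N$ has the following property.*

1. *If $N\ge3$, every network with the same spectrum is equivalent to $\mathcal N$.*
2. *If $N=2$, every network with the same spectrum is equivalent to $\mathcal N$ or to its time reversal.*

Nothing is assumed about the size, graph, noise intensities or genericity of the second network.

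**Remark 4.** An exceptional set is unavoidable. Take $N=2$, $\omega_1=\omega_2$ and $W_{12}=0$, and put $\nu=D_1+D_2$. By separation of variables, the spectrum depends on $g=g_{12}$ only through the Floquet discriminant of $-\nu\partial^2+g'/2+g^2/(4\nu)$. The potentials with this discriminant form a torus with one dimension for each open gap (McKean and Trubowitz, 1976). Each has a positive periodic ground state $h$ and gives an isospectral model with $\tilde g=2\nu h'/h$.

Theorem 3 implies that fitting eigenvalues is consistent.

**Corollary 5.** *Let $\mathcal N$ have property 1 of Theorem 3. Consider a sequence of networks of bounded size whose parameters lie in a compact set of networks, in the $C^\infty$ topology. If their eigenvalue counting measures converge vaguely to that of $\mathcal N$, then every limit point of the sequence is equivalent to $\mathcal N$.*

## 4 Analysis by multiparameter eigenvalue problems

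From now on, $\mathcal N$ has incommensurate noise. A quantity is *determined* if it takes the same value for every network with the same spectrum, labeled as in Lemma 6.

### 4.1 Reduction to subnetworks

Let $u_n(x,y)$ be the heat coefficients of $L[A,Q]$ on $\mathbb R^N$ (Appendix A.1). For $d\in\mathbb Z^N$, define the formal series

$$
I(d)=\sum_{n\ge0}t^n\langle u_n(x,x+2\pi d)\rangle,\qquad \mathcal I(d)=\sum_{\sigma\in\{\pm1\}^N}I(\sigma_1d_1,\dots,\sigma_Nd_N).
$$

Limits of such series are taken coefficientwise.

**Lemma 6.** *The spectrum determines $N$ and, up to relabeling, the $D_i$. With this labeling, it determines every $\mathcal I(d)$.*

The next lemma is a form of classical high-frequency averaging.

**Lemma 7.** *Let $A$ and $Q$ be smooth and periodic, and let $0\ne v\in\mathbb Z^N$ satisfy $v\cdot A=0$. Let $\bar L$ be obtained by expanding $L[A,Q]$ and averaging its coefficients along $v$, and let $\bar I$ be its series. Then $I(d+mv)\to\bar I(d)$ as $|m|\to\infty$.*

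For a nonempty set $S$ of oscillators, let $\Pi_S$ be the average over the phases outside $S$. Let $I^S$ and $\mathcal I^S$ be the series of $L_S=L[(\Pi_SA_i)_{i\in S},\Pi_SQ]$ on $\mathbb T^S$.

**Lemma 8.** *Every $\mathcal I^S(d)$ is determined.*

### 4.2 Reduction to one dimension

Let $\nu>0$, and let $\xi$ be a standard Brownian bridge on $[0,1]$. Write $[f]=\int_0^1f(x+\sqrt{2\nu t}\,\xi_\tau)\,d\tau$. A *pencil* is a triple $(w,U,V)$ of real smooth functions on $\mathbb T$. Put

$$
\kappa(x)=\mathbb E\Big[\cosh\big(\sqrt{st}\,[U]\big)\,e^{s[w]-t[V]}\Big],
$$

and let $J=\sum_nt^nJ_n(s)$ be the Taylor series of $\langle\kappa\rangle$ in $t$. Each $J_n$ is entire, and $J$ is unchanged by translating or reflecting the pencil. For $s=t\mu^2$, it is the even part in $\mu$ of the heat expansion of the multiparameter Hill operator $-\nu\partial^2+V-\mu U-\mu^2w$.

**Lemma 9.** *For each pair $\{i,k\}$, the series $J$ of the following pencil in the variable $\theta_i-\theta_k$ is determined:*

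$$
\nu=D_i+D_k,\qquad w=a_i+a_k+W_{ik},\qquad U=0,\qquad V=\Pi_{\{i,k\}}Q-\frac{D_iD_k}{\nu}w^2 .
$$

Now let $|S|=3$, and let $(i,k,l)$ denote an ordering of $S$. A primitive vector $\alpha\in\mathbb Z^S$ with $\sum\alpha_i=0$ is *admissible* if $\alpha_l=0$ implies $W_{ik}=0$. By Theorem 1, admissibility is determined. For a function $F$ on $\mathbb T^N$, put $F_\alpha(x)=\sum_{r\ne0}\hat F(r\alpha)e^{\mathrm irx}$.

Fix $v^0\in\mathbb Z^S$ orthogonal to $\alpha$ and not parallel to $\mathbf 1=(1,1,1)$. Then $v^0_i=v^0_k$ exactly when $\alpha_l=0$. Define a pencil by $\nu=\sum D_i\alpha_i^2$ and

$$
V-\mu U-\mu^2w=Q_\alpha-\sum_{i\in S}2D_i\frac{(v^0_k+\mu)(v^0_l+\mu)}{(v^0_k-v^0_i)(v^0_l-v^0_i)}\,(W_{ik}W_{il})_\alpha. \tag{2}
$$

Terms containing a factor $W\equiv0$ are omitted.

**Lemma 10.** *For each admissible $\alpha$, the series $J$ of the pencil (2) is determined.*

### 4.3 The inverse multiparameter problem

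Call $x\in\mathbb T$ *rational* if it lies in the image of $\mathbb Q$. We use two conditions on a pencil.

- **(C1)** The vector $(w',w''')$ never vanishes, and $\gamma=(w,w'',w^{(4)})$ is injective on $\mathbb T$.
- **(C2)** For each rational $x$ such that $w(x)$ is a regular value, the numbers $V(x),V'(x),\dots$ are algebraically independent over the field generated over $\mathbb Q(\nu)$ by the values of $w$, $U$ and all their derivatives on $w^{-1}(w(x))$.

**Theorem 11.** *Let $(w,U,V)$ satisfy (C1) and (C2).*

*(a) If $U=0$ and a pencil $(\tilde w,0,\tilde V)$ has the same $J$, then $(\tilde w,\tilde V)(x)=(w,V)(\epsilon x+c)$ for some $\epsilon=\pm1$ and $c\in\mathbb T$.*

*(b) If a pencil $(w,U,\tilde V)$ has the same $J$, then $\tilde V=V$.*

**Lemma 12.** *In the setting of Theorem 3, conditions (C1) and (C2) hold almost surely for the pencil of every edge, and for the pencil of every admissible $\alpha$ whose triple contains at least two edges.*

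Each edge is therefore recovered up to its own reflection and translation. The last lemma shows that these fit together.

**Lemma 13.** *In the setting of Theorem 3, the following holds almost surely. Suppose a network with the same spectrum satisfies $\tilde W_{ik}(\psi)=W_{ik}(\epsilon_{ik}\psi+c_{ik})$ on all edges, where $\epsilon_{ki}=\epsilon_{ik}$ and $c_{ki}=-c_{ik}$. Then all the $\epsilon_{ik}$ are equal, and $c_{ik}=c_i-c_k$ for some $c_i\in\mathbb T$.*

### 4.4 Comparison to the semiclassical approach

Gurarie (1995) and Colin de Verdière (2008) recover one unknown function from the first semiclassical invariants, written as sums over its inverse branches. We use the same sums. In Theorem 11(a), however, a second unknown function $V$ enters at the same order as the first correction, so their inversion does not apply directly. We linearize all the invariants at once. The idea of comparing tangent spaces of two decompositions goes back to Terracini's lemma (see Chiantini and Ciliberto, 2002), and we implement it with the Kähler differentials of Johnson (1969).

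## 5 Conclusion

For connected forward-rotating networks of at least three oscillators with incommensurate noise, the Koopman eigenvalues generically determine all mutual interactions. Theorem 3 says nothing about finite Fourier sums, one-way couplings or exactly symmetric couplings, which have probability zero, although Theorem 1 covers them. Equal noise intensities and quantitative error bounds are not treated here.

# Appendix

## A Heat coefficients and elementary tools

### A.1 Heat coefficients

Let $L=L[A,Q]$ have smooth real periodic coefficients and act on the variable $x$. With $x_\tau=y+\tau(x-y)$, define

$$
u_0=\exp\Big((y-x)\cdot\int_0^1A(x_\tau)\,d\tau\Big),\qquad u_n=u_0\int_0^1\tau^{n-1}(u_0^{-1}Lu_{n-1})(x_\tau,y)\,d\tau. \tag{3}
$$

We use two classical facts.

**(H1)** The heat kernel of $L$ on $\mathbb R^N$, divided by that of $L[0,0]$, has the locally uniform asymptotic expansion $\sum t^nu_n(x,y)$ as $t\to0$ (Kannai, 1977).

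**(H2)** Let $C(\tau;x,y)$ be the kernel of the solution operator of $\partial_\tau^2f=Lf$ with $\partial_\tau f(0)=0$. Put $\varrho=\sum(x_i-y_i)^2/D_i$. Then $C$ is supported in $\tau^2\ge\varrho$. For each $k$, it differs by a $C^k$ function from any sufficiently long partial sum of Hadamard's series

$$
\pi^{(1-N)/2}\prod_iD_i^{-1/2}\;|\tau|\sum_{n\ge0}4^{-n}u_n(x,y)\,\chi_+^{\,n-(N+1)/2}(\tau^2-\varrho).
$$

Here $\chi_+^p(x)=x_+^p/p!$, continued analytically in $p$ (Hörmander, 1985, §17.4; Bär et al., 2007, Chapter 2). The construction is global because the metric is flat.

By (H1), adding a constant vector $a$ and a periodic gradient $\nabla\phi$ to $A$ multiplies $I(d)$ by $e^{2\pi a\cdot d}$. Here and below, a periodic gradient is the gradient of a periodic function. Subtracting a constant $c$ from $Q$ multiplies $I(d)$ by $e^{ct}$.

### A.2 Moments and null sets

**(M)** A compactly supported distribution on $(0,\infty)$ is determined by its values on $\cosh(2\pi my)$, $m=0,1,\dots$. Indeed, these functions span the polynomials in the smooth coordinate $\cosh(2\pi y)$.

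Let $E_M\subset\mathcal G$ consist of the families of trigonometric polynomials of degree at most $M$.

**Lemma 14.** *Let $\Gamma$ have a nondegenerate law.*

*(i) Let $X$ be an $m$-dimensional manifold. Let $F:\mathcal G\times X\to\mathbb R^{m+1}$ be continuous, and smooth on each $(\Gamma+E_M)\times X$. Almost surely, $F(\Gamma,\cdot)$ has no zero at which the derivative of $F$ along $\bigcup_ME_M$ is onto.*

*(ii) Let $F:\mathcal G\to\mathbb C$ be continuous, real analytic on each $\Gamma+E_M$, and not identically zero. Then $F(\Gamma)\ne0$ almost surely.*

*Proof.* (i) Fix $M$ and condition on the coefficients of higher order. The zeros at which the derivative along $E_M$ is onto form a manifold of dimension $\dim E_M-1$. Its projection to $E_M$ is a null set. Take the union over $M$. The events involved are projections of Borel sets, so they are measurable for the completed law.

(ii) Since $\Gamma+\bigcup_ME_M$ is dense, $F$ is not identically zero on $\Gamma+E_M$ for some $M$. For fixed $M$, this condition depends only on the higher coefficients, and under it the zeros of $F$ in $\Gamma+E_M$ form a null set. ∎

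## B Proofs

### Proof of Lemma 6

By Lidskii's theorem, the spectrum determines $\operatorname{tr}K^t$. As $t\to0$, this trace has the expansion $(\pi/t)^{N/2}\prod D_i^{-1/2}\,I(0)$, which gives $N$.

Let $T(\tau)=\sum_d\int_{[0,2\pi]^N}C(\tau;x,x+2\pi d)\,dx$ be the wave trace. It is an even distribution, of at most exponential growth by the energy estimate, and

$$
\operatorname{tr}K^t=(4\pi t)^{-1/2}\int e^{-\tau^2/4t}\,T(\tau)\,d\tau .
$$

Uniqueness of the Laplace transform in the variable $\tau^2$ shows that $T$ is determined on $\tau>0$.

By (H2), the singularities of $T$ there are exactly at $\tau^2=4\pi^2\sum d_i^2/D_i$ with $d\ne0$. None of them cancels, because $u_0>0$. Hence the additive semigroup generated by the $1/D_i$ is determined. By incommensurability, its indecomposable elements are the $N$ distinct numbers $1/D_i$. Each must occur among the $N$ generators $1/\tilde D_k$, so $\tilde D=D$ after relabeling.

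Two lattice vectors now give the same singularity exactly when they differ by signs. The terms in (H2) have strictly increasing regularity, so that singularity determines $\mathcal I(d)$. The expansion of $\operatorname{tr}K^t$ gives $\mathcal I(0)$. ∎

### Proof of Lemma 7

Fix a ball $B$ about $0$ that contains $2\pi d$, and let $Z=\{(x,y):y-x\in B+\mathbb Rv\}$. Let $\mathcal B$ be the algebra of smooth functions whose $x$-derivatives of every order $\ge0$ are bounded on $Z$. Let $\mathcal B_0$ be the ideal of those for which all these derivatives tend to zero uniformly as $|x-y|\to\infty$ in $Z$.

The operators $\Lambda_nF=\int_0^1\tau^nF(x_\tau,y)\,d\tau$ satisfy $\partial_x\Lambda_n=\Lambda_{n+1}\partial_x$, and they preserve $\mathcal B$ and $\mathcal B_0$. Suppose $F\in\mathcal B$ is $2\pi v$-periodic in $x$ with mean zero along $v$. Then $F=v\cdot\nabla_xF_1$ for some $F_1\in\mathcal B$. Writing $y-x=\lambda v+O(1)$, we have

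$$
F(x_\tau,y)=-\lambda^{-1}\tfrac{d}{d\tau}F_1(x_\tau,y)+O(\lambda^{-1}).
$$

Integration by parts, applied to $F$ and its derivatives, gives $\Lambda_nF\in\mathcal B_0$.

By (3), the coefficients $\bar u_n$ of $\bar L$ are invariant under translation of either argument along $v$. In particular they lie in $\mathcal B$. Since $v\cdot A=0$, only the component of $y-x$ orthogonal to $v$ enters $u_0$, and this component is bounded on $Z$. Thus $\Lambda_0(A-\bar A)\in\mathcal B_0$ gives $u_0^{\pm1}-\bar u_0^{\pm1}\in\mathcal B_0$.

If $u_{n-1}-\bar u_{n-1}\in\mathcal B_0$, then

$$
u_0^{-1}Lu_{n-1}-\bar u_0^{-1}\bar L\bar u_{n-1}\equiv\bar u_0^{-1}(L-\bar L)\bar u_{n-1}\pmod{\mathcal B_0}.
$$

The right side is periodic with mean zero along $v$, so (3) gives $u_n-\bar u_n\in\mathcal B_0$. Now set $y=x+2\pi(d+mv)$. ∎

### Proof of Lemma 8, Theorem 1 and Corollary 2

Let $\mathbf e_i$ be the unit vectors. If $f$ has mean zero, then $f(\theta_i-\theta_k)(\mathbf e_i-\mathbf e_k)$ is a periodic gradient. Hence, for any numbers with $\lambda_{ik}+\lambda_{ki}=1$, the vector potential of $L_S$ equals $a+A'$ up to a periodic gradient, where

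$$
A'_i=\sum_{k\in S\setminus\{i\}}\lambda_{ik}W_{ik}.
$$

Let $0\ne v\in\mathbb Z^S$ satisfy $v_iW_{ik}=0$ whenever $v_i=v_k$. Choose $\lambda_{ik}=v_k/(v_k-v_i)$ if $v_i\ne v_k$, and $\lambda_{ik}=1/2$ otherwise. Then $v\cdot A'=0$. Let a bar denote the average along $v$. By Lemma 7, $e^{-2\pi m\,a\cdot v}I^S(d+mv)$ converges to the series at $d$ of

$$
L\Big[a+\bar A',\ \overline{\Pi_SQ}-\sum_iD_i\overline{(A_i'-\bar A_i')^2}\Big]. \tag{4}
$$

Take $v=\mathbf e_l$ and $S'=S\setminus\{l\}$. Since $a_l>0$, we obtain, for $d\in\mathbb Z^{S'}$ and $m\to+\infty$,

$$
\mathcal I^S(d+m\mathbf e_l)=e^{2\pi a_lm}\big(e^{ct}\,\mathcal I^{S'}(d)+o(1)\big),\qquad c=\sum_{i\in S'}D_i\langle W_{il}^2\rangle .
$$

The $t^0$ coefficient is positive, and its growth rate gives $a_l$. If $S=\{l\}$, that coefficient is simply $2\cosh(2\pi a_lm)$. Thus every $\omega_l$ is determined. By downward induction, every $\mathcal I^S$ is determined up to a factor $e^{c_St}$, where $c_S$ is a known linear combination of the $\langle W_{ik}^2\rangle$.

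This factor does not affect the $t^0$ coefficient. For $S=\{i,k\}$ and $d=(m,m)$, that coefficient is

$$
2\langle\cosh(2\pi mw)\rangle+2\cosh\big(2\pi m(a_i-a_k)\big),\qquad w=\Pi_S(A_i+A_k)=a_i+a_k+W_{ik}.
$$

Forward rotation gives $w>0$, so (M) determines the distribution of $W_{ik}$. This proves Theorem 1. It also determines each $c_S$, which proves Lemma 8.

For a symmetric network, $\|W_{ik}\|_2\ge|1/(2D_i)-1/(2D_k)|\,\|\Gamma_{ik}\|_2$, and $D_i\ne D_k$. Hence $W_{ik}=0$ exactly when $\Gamma_{ik}=0$. For a fixed shape, $\|W_{ik}\|_2$ is a known positive multiple of the weight. This proves Corollary 2. ∎

### Proof of Lemma 9

Let $S=\{1,2\}$ and $D'=D_1D_2/\nu$. Use the coordinates $\psi=\theta_1-\theta_2$ and $\chi=(D_2\theta_1+D_1\theta_2)/\nu$. Then

$$
L_S=\nu\Big(\partial_\psi+\frac{\omega_1-\omega_2+g_{12}}{2\nu}\Big)^2+D'\partial_\chi^2+2D'w(\psi)\partial_\chi-V(\psi).
$$

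On $\mathbb R^2$, remove the vector potential in $\psi$ by conjugation. Given the path of $\psi$, the increment of $\chi$ is Gaussian with mean $2D'\int_0^tw$ and variance $2D't$. Put $m=d_1-d_2$ and $s=2\pi(D_2d_1+D_1d_2)/\nu$. By the Feynman–Kac formula and (H1), $I^S(d)$ is the Taylor series of

$$
e^{\pi m(\omega_1-\omega_2)/\nu}\,\big\langle\mathbb E\exp\big(s[w]_m-D't[w]_m^2-t[V]_m\big)\big\rangle, \tag{5}
$$

where $[\cdot]_m$ is the average along the path $x+2\pi m\tau+\sqrt{2\nu t}\,\xi_\tau$.

If $m\ne0$, then $[w]_m=\langle w\rangle$ at $t=0$. Each coefficient of $e^{-2\pi a\cdot d}I^S(d)$ is therefore a polynomial in $s$, with degree and coefficients bounded uniformly in $m$.

Fix $m\neq0$ and let $d=(j+m,j)$ with $j\to+\infty$. Because $a_1,a_2>0$, the three other terms of $e^{-2\pi a\cdot d}\mathcal I^S(d)$ tend to zero. So these polynomials are determined, and hence so is $I^S(d)$ whenever $d_1\ne d_2$.

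Subtracting such terms from $\mathcal I^S(j,j)$ determines $I^S(j,j)+I^S(-j,-j)$ for $j\ge1$. The case $j=0$ is given by $\mathcal I^S(0)$. For $m=0$, each coefficient of (5), as a function of $s$, is the Laplace transform of a distribution supported in $w(\mathbb T)\subset(0,\infty)$. By (M), it is determined for all $s$. Applying the formal operator $e^{D't\partial_s^2}$ removes the term $-D't[w]^2$ and gives $J$. ∎

### Proof of Lemma 10

Let $v=v^0+\mu\mathbf 1$, with an integer $\mu$ so large that all entries of $v$ are positive. By admissibility, (4) applies to $v$ and to each vector obtained from $v$ by sign changes. The vector $v$ has strictly the largest exponent $a\cdot v$ among these. Hence $e^{-2\pi m\,a\cdot v}\mathcal I^S(mv)$ converges, as $m\to+\infty$, to the series at $d=0$ of the operator (4) for $v$.

All frequencies that occur are orthogonal to $\mathbf 1$, so averaging along $v$ retains just the multiples of $\alpha$. Thus $\bar A'=0$, each $\overline{W_{ik}^2}$ is constant, and the potential in (4) is $q(\alpha\cdot\theta)-c$. Here $q$ is the function (2) and $c$ is a constant. By the Feynman–Kac formula, the limit is $e^{ct}\langle\mathbb Ee^{-t[q]}\rangle$.

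Since $\langle q\rangle=0$, the coefficient of $t$ gives $c$. The coefficients of $\langle\mathbb Ee^{-t[q]}\rangle$ are polynomials in $\mu$ that are known at infinitely many points, so they are determined. The even part in $\mu$ is $J$ with $s=t\mu^2$. This substitution is injective on formal series in $(s,t)$, and each $J_n$ is entire. Hence $J$ is determined. ∎

### Proof of Theorem 11

We treat both cases together. In case (b), put $\tilde w=w$.

**Step 1: the local expansion.** Taylor's formula gives $\kappa\sim e^{sw}P$ with $P=\sum t^nP_n$. Each $P_n=\sum_ms^mP_{n,m}$ is a polynomial over $\mathbb Q(\nu)$ in $s$, in $w',U,V$, and in their derivatives. It is invariant under $x\mapsto-x$.

Put $z=ts^2$ and expand in $1/s$ with $z$ fixed:

$$
s([w]-w)=\sqrt{2\nu z}\,w'\!\int_0^1\!\xi+O(s^{-1}),\qquad t[V]=\frac{zV}{s^2}+O(s^{-3}),\qquad \cosh(\sqrt{st}\,[U])=1+O(s^{-1}).
$$

Each coefficient of $P$ in this expansion is the expectation of $\exp(\sqrt{2\nu z}\,w'\int\xi)$ times a polynomial in $z$ and the integrals $\int(\sqrt z\,\xi)^m$. Since $\int\xi$ has variance $1/12$, completing the square gives

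$$
P=e^{\nu w'^2z/12}\Big(1+\sum_{j\ge1}s^{-j}\pi_j(z)\Big). \tag{6}
$$

The $\pi_j$ are polynomials in $z$. The function $V$ does not enter $\pi_1$, and it enters $\pi_2$ only through the term $-zV$.

**Step 2: sums over branches.** By Sard's theorem, every interval contains an interval $Y$ of regular values of both $w$ and $\tilde w$. Call the local inverses $x_j$ of these functions on $Y$ *branches*. Put $\sigma_j=1$ for branches of $w$ and $\sigma_j=-1$ for branches of $\tilde w$.

Let $f_j=\pm x_j$, with the sign chosen so that $f_j'>0$. Let $U_j$, $V_j$ and $P^j$ be the corresponding $U$, $V$ and $P$ composed with $x_j$. Primes on these functions denote $\partial=d/dy$.

The function $2\pi J_n(s)$ is the Laplace transform of a compactly supported distribution in $y$. On $Y$, each branch contributes

$$
R_n[f,U,V]=\sum_m(-\partial)^m(f'P_{n,m})
$$

to that distribution. By reflection invariance, $R_n$ is the same polynomial for every branch, in $1/f'$, in $f',U,V$, and in their derivatives. Equality of the series $J$ gives

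$$
\sum_j\sigma_jR_n[f_j,U_j,V_j]=0\quad(n\ge0),\qquad R_0=f'. \tag{7}
$$

**Step 3: linearization.** Let $\mathsf A_n$ and $\mathsf B_n$ be the differential operators that linearize $R_n$ in $f$ and in $V$. For $X=\sum c_m\partial^m$, put

$$
X^\dagger\varphi=\sum_m(-s-\partial)^m(c_m\varphi).
$$

This is the adjoint for the weight $e^{sy}$, and $(X_1X_2)^\dagger=X_2^\dagger X_1^\dagger$.

The product of $dx$ and the law of the bridge is a measure on loops that is invariant under cyclic shifts of time. Therefore, with $U$ fixed,

$$
\delta\int\kappa\,dx=\int(s\,\delta w-t\,\delta V)\,\kappa\,dx.
$$

Compactly supported variations of $(f_j,V_j)$ correspond to $\delta w=-\delta f_j/f_j'$ and $\delta V=\delta V_j-V_j'\,\delta f_j/f_j'$. Since $|dx|=f_j'\,dy$, we obtain

$$
\sum_nt^n\mathsf A_{n,j}^\dagger1=-(s-tV_j')P^j,\qquad\sum_nt^n\mathsf B_{n,j}^\dagger1=-tf_j'P^j. \tag{8}
$$

The first identity is asserted, and needed, only when $U=0$.

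**Step 4: a differential field.** The differential polynomials over $\mathbb Q(\nu)$ that vanish on $Y$ when evaluated on all the $f_j,U_j,V_j$ form a radical differential ideal. It grows as $Y$ shrinks. The Ritt–Raudenbush theorem states that such ideals satisfy the ascending chain condition (Kaplansky, 1957, Chapter VII). Shrink $Y$ until the ideal no longer grows.

The ideal is then prime. Indeed, if a product vanishes on $Y$ and the first factor does not, then the second factor vanishes on a subinterval, and hence on $Y$. So the branch functions generate a differential field $\mathcal K$.

Let $\mathcal K_0$ be the differential subfield generated over $\mathbb Q(\nu)$ by the $f_j'$ and $U_j$ of the branches of $w$. Fix one such branch and number it $1$. The elements $V_1,V_1',\dots$ are algebraically independent over $\mathcal K_0$. Otherwise, clear denominators in a relation, and evaluate it at some $y$ for which $x_1(y)$ is rational and a coefficient is nonzero. By the chain rule, this contradicts (C2).

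Let $\Omega$ be the space of Kähler differentials of $\mathcal K$ over $\mathcal K_0$. The rule $\partial(p\,\mathrm dq)=p'\,\mathrm dq+p\,\mathrm d(q')$ makes it a finitely generated left module over $\mathcal K[\partial]$ (Johnson, 1969). In characteristic zero, algebraically independent elements have linearly independent differentials, so $\mathrm dV_1$ is not a torsion element.

The ring $\mathcal K[\partial]$ is left and right Euclidean. Hence $\Omega$ is the direct sum of a free module and a torsion module (Jacobson, 1943, Chapter 3). There is therefore a module map $\Theta:\Omega\to\mathcal K[\partial]$ with $\Theta(\mathrm dV_1)\ne0$.

Put $X_j=\Theta(\mathrm df_j)$ and $Z_j=\Theta(\mathrm dV_j)$. If $f_j'\in\mathcal K_0$, then the operator product $\partial X_j$ is zero, so $X_j=0$. In case (b) this holds for every $j$. In both cases $\mathrm dU_j=0$. Applying $\Theta\circ\mathrm d$ to (7) gives $\sum_j\sigma_j(\mathsf A_{n,j}X_j+\mathsf B_{n,j}Z_j)=0$. Taking adjoints and using (8), we get

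$$
\sum_j\sigma_j\Big(X_j^\dagger\big((s-tV_j')P^j\big)+t\,Z_j^\dagger\big(f_j'P^j\big)\Big)=0. \tag{9}
$$

**Step 5: matching the branches.** Put $\beta_j=\nu/(12f_j'^2)$. By (6), the $j$th term of (9) is $e^{\beta_jz}$ times a Laurent series in $1/s$ with coefficients in $\mathcal K[z]$. Exponentials with distinct $\beta_j\in\mathcal K$ are linearly independent over $\mathcal K[z]$. The terms with $f_j'=f_1'$ therefore sum to zero separately. For these terms $X_j=0$, so

$$
\sum_{j:\,f_j'=f_1'}\sigma_jZ_j^\dagger(f_1'P^j)=0. \tag{10}
$$

If $Z\ne0$ has leading term $c\,\partial^m$, then $Z^\dagger$ multiplies the leading term in $s$ by $c(-s)^m$. Since $Z_1\ne0$, the sum (10) must contain a second branch. It cannot be a branch of $w$, because $f_j'=f_1'$ would give $\gamma\circ x_j=\gamma\circ x_1$, contrary to (C1).

Thus the branches of $w$ have distinct $f_j'$, and each of these functions occurs for some branch of $\tilde w$. All the $f_j'$ are positive, so (7) with $n=0$ leaves no room for other branches of $\tilde w$. The branches are therefore matched bijectively.

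Use tildes for the partner of branch $1$. Equation (10) becomes

$$
(\tilde Z_1-Z_1)^\dagger(f_1'\tilde P^1)=Z_1^\dagger\big(f_1'(P^1-\tilde P^1)\big).
$$

Suppose $V_1\ne\tilde V_1$. By (6), the leading coefficient on the right is $z\,e^{\beta_1z}$ times a nonzero element of $\mathcal K$. The left side either vanishes or has leading coefficient in $\mathcal K\,e^{\beta_1z}$. This is impossible, so $V_1=\tilde V_1$.

Every interval contains such a $Y$, and $w$ has finitely many critical points by (C1). In case (b), it follows that $\tilde V=V$ on a dense set, and hence everywhere.

**Step 6: gluing in case (a).** The set $O=\{\tilde w'\ne0\}$ is nonempty, because $J_0$ shows that $\tilde w$ and $w$ have the same distribution. By Step 5, a dense subset of $O$ is covered by arcs on which $(\tilde w,\tilde V)$ equals $(w,V)$ composed with an isometry. By continuity and (C1), $\tilde\gamma(\overline O)\subset\gamma(\mathbb T)$, and $|\tilde w'|+|\tilde w'''|$ has a positive lower bound on $\overline O$.

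Each boundary point of $O$ is thus an isolated zero of $\tilde w'$. So $\overline O$ is open, and $\overline O=\mathbb T$. By (C1), $\gamma$ is an embedding, so $h=\gamma^{-1}\circ\tilde\gamma$ is smooth. On a dense set we have $h'=\pm1$ and $\tilde V=V\circ h$. Hence $h(x)=\epsilon x+c$, which proves (a). ∎

### Proof of Lemma 12

There are countably many pencils, so we may fix one. Almost surely, all Fourier coefficients of nonzero order of the $W_{ik}$ and $\Gamma_{ik}$ on edges are nonzero. We use the $W_{ik}$ and $g_{ik}$ as coordinates on $\mathcal G$. We first show that, with a suitable labeling, the following hold.

1. There is $p\ge1$ such that, for every positive $r\equiv1\pmod p$ and $c\in\mathbb C$, some trigonometric change of $W_{12}$ adds $\operatorname{Re}(ce^{\mathrm irx})$ to $w$.
2. For each $x$ and $m$, and for large $M$, the map from the coefficients of $g_{12}$ of order at most $M$ to $(V(x),\dots,V^{(m)}(x))$ is a submersion.

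For the pencil of the edge $\{1,2\}$, property 1 is immediate. Property 2 follows from

$$
V=\frac{g_{12}'}2+\frac{(\omega_1-\omega_2+g_{12})^2}{4\nu}+(\text{terms depending only on other edges}).
$$

For a triple, label it so that $1$ is adjacent to $2$ and $3$. Admissibility gives $\alpha_2\alpha_3\ne0$. The $r$th Fourier coefficient of $(W_{ik}W_{il})_\alpha$ is $\hat W_{ik}(-r\alpha_k)\hat W_{il}(-r\alpha_l)$. Also, $Q_\alpha=\sum_{i\in S}(\Gamma_{ik}\Gamma_{il})_\alpha/(2D_i)$, up to terms that do not involve the edge $\{1,2\}$.

If the triple is a path, only the term $i=1$ occurs, and we take $p=1$. If it is a triangle, all $\alpha_i$ are nonzero, and we label it so that $p=|\alpha_1|\ge2$ is the largest $|\alpha_i|$. Since $\alpha_1$ and $\alpha_2$ are coprime, $r\alpha_2$ is not a multiple of $\alpha_1$ when $r\equiv1\pmod p$.

In both cases, the mode of order $r|\alpha_2|$ on the edge $\{1,2\}$ enters only the term $i=1$, at the frequencies $\pm r$, with a nonzero factor. Changing this mode of $W_{12}$ gives property 1. Changing this mode of $g_{12}$ adds an arbitrary $\operatorname{Re}(ce^{\mathrm irx})$ to $V$, which gives property 2 by a Vandermonde determinant.

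To prove (C1), apply Lemma 14(i) twice. For $F=(w',w''')(x)$ on $\mathbb T$, the available variations include the vectors $(1,-r^2)$, which span $\mathbb R^2$. For $F=\gamma(x)-\gamma(x')$ on $\{x\ne x'\}$, they include $(1,-r^2,r^4)$ whenever $e^{\mathrm irx}\ne e^{\mathrm irx'}$. Consecutive allowed values of $r$ are coprime, so this holds for infinitely many $r$, and these vectors span $\mathbb R^3$.

To prove (C2), fix a rational $x$ and an integer $m$. Condition on everything except the coefficients in property 2. This fixes $w$ and $U$, and hence the countable field in (C2). The vector $(V(x),\dots,V^{(m)}(x))$ has a conditional density. So it almost surely avoids the zeros of all nonzero polynomials over that field. ∎

### Proof of Lemma 13

**Step 1: an invariant of induced cycles.** Let $S=\{1,\dots,n\}$, $n\ge3$, be an induced cycle in cyclic order. For $S'\subset S$, put

$$
H_{S'}=\sum_{i\in S'}\Pi_{S'}A_i=\sum_{i\in S'}a_i+\sum_{\{i,k\}\subset S'}W_{ik}.
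$$

By (3), the $t^0$ coefficient of $\mathcal I^S(m,\dots,m)$ is

$$
\sum_{S'\subset S}\langle e^{2\pi mH_{S'}}\rangle\,\langle e^{-2\pi mH_{S\setminus S'}}\rangle .
$$

By Theorem 1, $\tilde W_{ik}=0$ off the edges of $G$. A proper subset of $S$ induces a forest, and the phase differences along the edges of a forest are independent under the uniform measure. So the terms with $\emptyset\ne S'\ne S$ are determined by Theorem 1. The remaining terms give $\langle\cosh(2\pi mH_S)\rangle$. Since $H_S>0$, (M) determines the distribution of $H_S$.

**Step 2: signs and shifts on induced cycles.** Index the edge $(j,j+1)$ by $j$. Put $\eta_j=\epsilon_1\epsilon_j$ and $\varphi=\sum\eta_jc_j$. By Step 1, $\sum W_j(x_j)$ has the same distribution on $\{\sum\eta_jx_j=\varphi\}$ as on $\{\sum x_j=0\}$. We show that this almost surely forces all $\eta_j=1$ and $\varphi=0$. Fix $\eta$, and let $\varphi$ range over $\mathbb T$, omitting $0$ if all $\eta_j=1$.

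The difference of the two moment generating functions is $\langle e^{sW_1}T\rangle$, where

$$
T(x)=\sum_{r\ne0}e^{-\mathrm irx}\Big(e^{\mathrm ir\varphi}\prod_{j\ge2}\widehat{e^{sW_j}}(\eta_jr)-\prod_{j\ge2}\widehat{e^{sW_j}}(r)\Big)=s^{n-1}T_0+s^nT_1+\cdots .
$$

The functions $T_0,T_1,\dots$ have mean zero and do not depend on $W_1$.

Almost surely $T_0\ne0$ for every allowed $\varphi$. To see this, put $\zeta_r=\prod_{\eta_j=-1}\hat W_j(r)$. If $T_0=0$, then $e^{\mathrm ir\varphi}=\zeta_r/\bar\zeta_r$ for $r=1,2$. When all $\eta_j=1$, this gives the omitted value $\varphi=0$. Otherwise it makes $\zeta_2\bar\zeta_1^{\,2}$ real, which has probability zero by Lemma 14(ii).

The coefficients of $s^n$ and $s^{n+1}$ give two equations in the one parameter $\varphi$:

$$
\langle W_1T_0\rangle=0,\qquad\langle\tfrac12W_1^2T_0+W_1T_1\rangle=0 .
$$

Their gradients in $W_1$ are $T_0$ and $W_1T_0+T_1$, modulo constants. By Lemma 14(i), almost surely these gradients are dependent at every solution. That is,

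$$
W_1T_0+T_1=\beta T_0+\beta'\quad\text{for some }\beta,\beta'\in\mathbb R.
$$

Evaluate this identity at four distinct rational points where $T_0\neq0$. We get four equations in the three parameters $(\varphi,\beta,\beta')$, and their derivative in $W_1$ is onto. Lemma 14(i), applied to each of the countably many quadruples, excludes this. Hence, on every induced cycle, the $\epsilon_j$ are equal and $\sum c_j=0$.

**Step 3: signs on induced paths.** Let $2,1,3$ be an induced path with center $1$, and take $\alpha=(0,1,-1)$. By Lemma 10, $J_0(s)=\langle e^{sw}\rangle$ is determined. Hence so is

$$
\big\langle(W_{12}W_{13})_\alpha^3\big\rangle=\sum_{r_1+r_2+r_3=0}\ \prod_{j=1}^3\hat W_{12}(-r_j)\hat W_{13}(r_j).
$$

This number is unchanged by translating either function or by reflecting both. For trigonometric polynomials of degree two, it equals $6\operatorname{Re}(\bar z_2z_3)$, where $z_k=\hat W_{1k}(1)^2\hat W_{1k}(-2)$. Reflecting just one function turns this into $6\operatorname{Re}(z_2z_3)$, which is a different polynomial. By Lemma 14(ii), reflecting just one function almost surely changes the invariant. So $\epsilon_{12}=\epsilon_{13}$.

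Two adjacent edges form an induced path or lie in a triangle. Since $G$ is connected, all signs agree. Every cycle splits along chords into induced cycles, so the $c_{ik}$ sum to zero around every cycle. Hence $c_{ik}=c_i-c_k$. ∎

### Proof of Theorem 3

Assume the conclusions of Lemmas 12 and 13, and let $\tilde{\mathcal N}$ have the same spectrum as $\mathcal N$. By Theorem 1, the two networks have the same $N$, $D$ and $\omega$, and $\tilde W_{ik}=0$ off the edges of $G$.

**Step 1: the edges.** By Lemma 9 and Theorem 11(a), on each edge the pair $(\tilde W_{ik},\Pi_{\{i,k\}}\tilde Q)$ is $(W_{ik},\Pi_{\{i,k\}}Q)$ composed with $\psi\mapsto\epsilon_{ik}\psi+c_{ik}$. By Lemma 13, we can shift the phases of $\tilde{\mathcal N}$ so that, for a single sign $\epsilon$,

$$
\tilde W_{ik}(\epsilon\psi)=W_{ik}(\psi)\ \text{ for all pairs},\qquad(\Pi_{\{i,k\}}\tilde Q)(\epsilon\psi)=(\Pi_{\{i,k\}}Q)(\psi)\ \text{ for all edges}. \tag{11}
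$$

**Step 2: the scalar potential.** We claim that $\tilde Q(\epsilon\theta)=Q(\theta)$. Every frequency of $Q$ or $\tilde Q$ has sum zero and at most three nonzero entries. The frequencies supported on an edge, including $0$, are covered by (11).

Any other such frequency is a multiple of an admissible $\alpha$ for some triple $S$. If its support is a nonadjacent pair, we choose the third vertex to be a common neighbor when one exists. By (11), the pencil of $\tilde{\mathcal N}$ for $\alpha$, composed with $x\mapsto\epsilon x$, has the form $(w,U,\tilde V)$, where $\tilde V-V=\tilde Q_\alpha(\epsilon\,\cdot)-Q_\alpha$.

If $S$ contains at least two edges, then Lemma 10 and Theorem 11(b) give $\tilde V=V$. Otherwise $w=U=V=0$, and equality of the coefficients $J_2$ gives $\langle\tilde V^2\rangle=0$. This proves the claim.

**Step 3: the drift.** Put $\delta_{ik}(\psi)=(\tilde\Gamma_{ik}(\epsilon\psi)-\Gamma_{ik}(\psi))/(2D_i)$. These functions have mean zero, and (11) gives $\delta_{ik}(\psi)+\delta_{ki}(-\psi)=0$. Let $\phi_{ik}$ be a periodic primitive of $\delta_{ik}$. Then

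$$
\tilde A(\epsilon\theta)=A(\theta)+\nabla\phi(\theta),\qquad\phi=\sum_{i<k}\phi_{ik}(\theta_i-\theta_k).
$$

If $\epsilon=1$, then $\tilde L=L[A+\nabla\phi,Q]=e^{-\phi}Le^{\phi}$. Since $\tilde L1=0$, we get $Le^\phi=0$. By the maximum principle $\phi$ is constant, so the two networks coincide.

If $\epsilon=-1$, the reflection of $\tilde L$ is $L[-A-\nabla\phi,Q]=e^{\phi}L^*e^{-\phi}$. Hence $L^*e^{-\phi}=0$, so $\rho$ is a multiple of $e^{-\phi}$, and $\tilde{\mathcal N}$ is the time reversal of $\mathcal N$. This proves part 2.

**Step 4: excluding time reversal for $N\ge3$.** Label the vertices so that $1$ is adjacent to $2$ and $3$. Let $F(\Gamma)$ be the Fourier coefficient of $\log\rho$ at $(2,-1,-1,0,\dots,0)$. If $\epsilon=-1$, then $F(\Gamma)=0$, because $\phi$ is a sum of functions of two phases.

The function $F$ is defined on all of $\mathcal G$, with or without forward rotation. It is continuous, and analytic on each $\Gamma+E_M$, because $0$ is a simple eigenvalue of $L^*$ with a positive eigenfunction (Kato, 1976, Chapter VII). By Lemma 14(ii), it remains to show that $F\not\equiv0$.

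The function $h=\log\rho$ solves

$$
\sum_iD_i\big(\partial_i^2h+(\partial_ih)^2\big)-b\cdot\nabla h=\operatorname{div}b.
$$

Take $\Gamma_{12}=\Gamma_{13}=2\eta\cos$ with $\eta$ small, and set all other couplings to zero. Put $\zeta_k=D_1+D_k+\mathrm i(\omega_1-\omega_k)$. The first-order term of $h$ is a sum of functions of $\theta_1-\theta_2$ and of $\theta_1-\theta_3$, and

$$
\partial_1h=2\eta\operatorname{Re}\sum_{k=2,3}\zeta_k^{-1}e^{\mathrm i(\theta_1-\theta_k)}+O(\eta^2).
$$

At order $\eta^2$, the source term at the frequency $(2,-1,-1,0,\dots,0)$ is

$$
\frac{2D_1-\zeta_2-\zeta_3}{\zeta_2\zeta_3}.
$$

Its numerator has real part $-D_2-D_3\ne0$. Hence $F\ne0$ for small $\eta\neq0$. So $\epsilon=1$ almost surely, which proves part 1. ∎

### Proof of Corollary 5

Along a convergent subsequence, the generators converge in the norm resolvent sense. Isolated eigenvalues, counted with multiplicity, are continuous under this convergence (Kato, 1976, §IV.3). Every limit network therefore has the spectrum of $\mathcal N$, and so it is equivalent to $\mathcal N$. ∎
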